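# The Last Iterate of an Approximate Proximal Point Algorithm for Strongly Monotone General Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Tian proved the convergence of an approximate proximal point algorithm (APPA) for general variational inequalities with separable operators $F,G$. We determine its worst-case rate when the problem is also uniformly strongly monotone, with no Lipschitz bound on $G$, and the squared tolerances sum to at most $1/16$. The mean of $N$ iterates is within $O(N^{-1/2})$ of the solution. We show that the worst-case distance of the last iterate has order exactly $N^{-1/4}$, even for exact subproblems. With $d$ multipliers, the normalized worst case lies between $cN^{-1/4-3/(2d)}$ and $CN^{-1/4-1/(4d+4)}$, where $c,C$ are absolute constants. Thus order $\log N$ multipliers are necessary and sufficient for the slowest rate. For $d=2$ the exact method has error $O(N^{-1/2}\log N)$, whereas admissible errors can produce an error of order at least $N^{-7/16}$. For each $\alpha>1/4$ there is also a single finite-dimensional problem on which the error of the exact method is not $O(k^{-\alpha})$.

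**Keywords:** general variational inequalities, APPA, method of multipliers, last iterate, lower bound.

**AMS Subject Classification:** 90C33, 47H05, 65K15

## 1 Introduction

General variational inequalities were introduced by Noor [2]. In the separable case one seeks $u^*\in\mathbb R^{n+m}$ with

$$F(u^*)\in\Omega,\qquad \langle u-F(u^*),G(u^*)\rangle\ge0\quad\forall u\in\Omega. \tag{1}$$

Here $u=(x,y)$, $F(u)=(f_1(x),f_2(y))$, $G(u)=(g_1(x),g_2(y))$, and

$$\Omega=\{(x,y)\in\mathcal X\times\mathcal Y: Ax+By=b\}$$

for nonempty closed convex sets $\mathcal X,\mathcal Y$ and $b\in\mathbb R^r$. Building on Li, Liao and Yuan [3], Sun and Tian [1] proposed an APPA for (1) and proved that it converges. Their relative tolerances are square summable, as in Han and He's refinement [5] of Rockafellar's criterion [4]. They give no rate. We ask what rate can be added to their theorem under the strongest monotonicity notion they define, uniform strong monotonicity.

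Standard arguments leave a gap. They show that the squared errors $\|u^k-u^*\|^2$ are summable, so the best iterate and the mean have error $O(N^{-1/2})$. For the last iterate, the residual estimate of Brézis and Lions [6] gives only $O(N^{-1/4})$. If $F=I$, $G$ is a gradient and the steps are exact, the faster residual estimate for convex functions [7] restores $O(N^{-1/2})$.

The closest earlier result we know is that of Davis and Yin [8, Theorem 2.1]. They obtain the same two exponents for Douglas–Rachford splitting with a strongly convex term, and leave open there whether the last iterate has the better one. Gu and Yang [9] showed that a planar rotation is the worst case for the proximal point residual. Golowich et al. [10] separated last and averaged iterates in terms of the gap, using bilinear problems. Neither lower bound concerns the distance to the solution under strong monotonicity. Indeed, for affine problems of fixed dimension that distance is $O(N^{-1/2})$ along exact runs (Proposition 3.1).

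Let $E(d,N)$ be the normalized worst-case error of the $N$th iterate with $d$ multipliers, when the squared tolerances sum to at most $1/16$. Let $E_0(d,N)$ be the same quantity for exact subproblems. Both are defined in Section 3. We prove that

$$cN^{-\frac14-\frac{3}{2d}}\le E_0(d,N)\le E(d,N)\le CN^{-\frac14-\frac1{4d+4}}\qquad(d\ge1,\ N\ge2) \tag{2}$$

with absolute constants. So the exponent $1/4$ is optimal, although it can be improved in each fixed dimension. We also show that inexactness changes the exponent when $d=2$. For $d\ge7$, the lower exponent for exact runs persists along a subsequence on one fixed problem, up to an arbitrarily small loss.

The exact lower bounds hold already for the classical method of multipliers. Our slow examples use operators $G$ that are not gradients and have no common Lipschitz constant, as [1] permits. We do not determine the coefficient of $1/d$ in the exponent.

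Section 2 contains the assumptions and two elementary lemmas. Section 3 states the method and proves the upper bounds. Section 4 constructs the examples, and Section 5 concludes.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants. Put $\mathcal U=\mathcal X\times\mathcal Y$ and $K=[A\ \ B]$. We write $P_{\mathcal U}$ for the projection onto $\mathcal U$, $\mathcal N_{\mathcal U}$ for its normal cone and $\operatorname{lin}\mathcal U$ for its lineality space.

**Assumptions.**

(A) $F$ and $G$ are continuous, and there are $L,\rho>0$ such that, for all $u,u'$,
$$\|F(u)-F(u')\|\le L\|G(u)-G(u')\|,\qquad \|G(u)-G(u')\|\ge\rho\|u-u'\|.$$

(B) There is a pair $(u^*,\lambda^*)$ with $KF(u^*)=b$ and $K^\top\lambda^*-G(u^*)\in\mathcal N_{\mathcal U}(F(u^*))$.

(S) There is $\mu>0$ such that $\langle F(u)-F(u'),G(u)-G(u')\rangle\ge\mu\|u-u'\|^2$ for all $u,u'$.

Conditions (A) and (B) are assumed in [1]. Condition (S) is uniform strong monotonicity [1, Definition 2.1(b)].

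**Definition 2.1.** The *number of multipliers* of the problem is the dimension of
$$V=(\operatorname{lin}\mathcal U)^\perp\times\operatorname{range}K.$$
It is at most $n+m+r$, and it equals $\operatorname{rank}K$ when $\mathcal U$ is the whole space.

A map $H$ is *firmly nonexpansive* if $\langle H(p)-H(p'),p-p'\rangle\ge\|H(p)-H(p')\|^2$. We use the following facts about Euclidean spaces [11]. Firmly nonexpansive maps form a convex set, which contains $P$ and $I-P$ for every projection $P$ onto a closed convex set. They are exactly the resolvents $(I+M)^{-1}$ of maximal monotone operators $M$. A continuous monotone map on the whole space is maximal monotone. The sum of two maximal monotone operators is maximal monotone if one of them has full domain.

The first lemma bounds one term of a sequence that has many approximate periods. Its proof is a chaining argument in the manner of Dudley [12].

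**Lemma 2.1.** Let $N,D\ge2$ be integers, and let $(a_t)_{t\ge0}$ be a real sequence with $\sum a_t^2\le1$. Put
$$\eta(p)=\Big(\sum_{t\ge0}(a_{t+p}-a_t)^2\Big)^{1/2}.$$
Suppose that $\eta(1)\le12N^{-1/2}$, and that for every $\varepsilon\in(0,1]$ at least $N\varepsilon^D/2$ integers $p\ge0$ satisfy $\eta(p)\le12\varepsilon$. Then
$$|a_0|\le CN^{-\frac14-\frac1{4D-4}}\quad(D\ge3),\qquad |a_0|\le CN^{-1/2}\log N\quad(D=2).$$

*Proof.* Let $\varepsilon_j=2^{-j}$ for $j\ge0$. Since $\eta(p)\le p\,\eta(1)$, there is a finite nonempty set $Z_j$ of shifts on which $\eta\le12\varepsilon_j$, with
$$|Z_j|\ge\tfrac12\max\{N\varepsilon_j^D,\sqrt N\varepsilon_j\}.$$
For all large $j$ we take $Z_j=\{0\}$. Let $m_j$ be the mean of $a_p$ over $Z_j$. Then $|m_0|\le\sqrt{2/N}$, and $m_j=a_0$ for large $j$.

Compare both $m_j$ and $m_{j+1}$ with the mean of $a_{p+p'}$ over $Z_j\times Z_{j+1}$. The Cauchy–Schwarz inequality gives
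$$|m_j-m_{j+1}|\le12\varepsilon_{j+1}|Z_j|^{-1/2}+12\varepsilon_j|Z_{j+1}|^{-1/2}.$$
Hence
$$|a_0|\le C\sum_{j\ge0}\min\big\{N^{-1/2}\varepsilon_j^{1-D/2},\ N^{-1/4}\varepsilon_j^{1/2}\big\}.$$
The two expressions agree at $\varepsilon_*=N^{-1/(2D-2)}$. If $D\ge3$, the terms decrease geometrically on both sides of $\varepsilon_*$, with ratio at most $2^{-1/2}$. The sum is then at most $7N^{-1/4}\varepsilon_*^{1/2}$. If $D=2$, there are $O(\log N)$ terms equal to $N^{-1/2}$, followed by a geometric tail. ∎

The second lemma provides rotations with few approximate periods.

**Lemma 2.2.** Let $q\ge1$ be an integer, let $\omega,\ell>0$, $\varepsilon\in(0,1]$ and $0<s\le(\varepsilon/11)^2$. There are $\theta_1,\dots,\theta_q\in[\omega,2\omega]$ such that
$$\psi(t):=\frac1q\sum_{j=1}^q(1-\cos t\theta_j)$$
is smaller than $s$ for at most $1+\varepsilon/\omega+\ell\varepsilon^q$ integers $t\in[0,\ell]$.

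*Proof.* We use $1-\cos\phi\ge2\phi^2/\pi^2$ for $|\phi|\le\pi$. If $t\omega\le\pi/2$, then $\psi(t)<s$ forces $t\omega<\varepsilon$. This accounts for at most $1+\varepsilon/\omega$ integers.

Now choose the $\theta_j$ independently and uniformly, and let $t\omega>\pi/2$. Modulo $2\pi$, the variable $t\theta_j$ has density at most $1/(2\pi)+1/(t\omega)<1$. Therefore
$$\mathbb E\exp\big(-(1-\cos t\theta_j)/s\big)\le\int_{\mathbb R}\exp\big(-2\phi^2/(\pi^2s)\big)\,d\phi\le4\sqrt s.$$
By Markov's inequality, $\psi(t)<s$ has probability at most $(4e\sqrt s)^q\le\varepsilon^q$. The expected number of such $t\le\ell$ is at most $\ell\varepsilon^q$, so some choice of the $\theta_j$ achieves this bound. ∎

## 3 APPA Method and Upper Bounds

We state the method in the projection form [1, (13)], which is the form used in its convergence proof.

**Algorithm 3.1 (Sun and Tian).** Fix $\beta>0$ and $(u^0,\lambda^0)$. Write
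$$\zeta^k=\beta(G(u^k)-K^\top\lambda^k),\qquad z^k=(\zeta^k,\lambda^k).$$
For $k\ge0$, find $(u^{k+1},\lambda^{k+1})$ and an error $\xi^k$ such that
$$\begin{aligned}F(u^{k+1})+\zeta^{k+1}-\zeta^k-\xi^k&=P_{\mathcal U}[F(u^{k+1})-\zeta^k-\xi^k],\\ \lambda^{k+1}&=\lambda^k-\beta(KF(u^{k+1})-b),\end{aligned}\tag{3}$$
$$\|\xi^k\|\le\delta_k\|z^{k+1}-z^k\|,\qquad\text{where }\sum_k\delta_k^2<\infty.\tag{4}$$

The vector $z^k$ is called $R(w^k)$ in [1]. Define $z^*$ in the same way from $(u^*,\lambda^*)$. A run is *exact* if all $\xi^k$ vanish. We omit the stopping test. We also omit the requirement $u^0\in\mathcal U$, which can always be met by translating the argument of $F$ and $G$.

**Definition 3.1.** $E(d,N)$ is the supremum of
$$\frac{\sqrt{\beta\mu}\,\|u^N-u^*\|}{\|z^0-z^*\|}$$
over problems satisfying (A), (B), (S) with at most $d$ multipliers, over $\beta>0$, and over runs with $z^0\ne z^*$ and $\sum\delta_k^2\le1/16$. The supremum over exact runs is $E_0(d,N)$.

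Identify $\xi^k$ with $(\xi^k,0)$, and put $v^{k+1}=z^k+\xi^k-z^{k+1}$ and $v^*=0$.

**Lemma 3.1.** For $i,j\in\{1,2,\dots\}\cup\{*\}$,
$$\langle v^i-v^j,z^i-z^j\rangle\ge\beta\mu\|u^i-u^j\|^2.\tag{5}$$
The points $z^k$, $k\ge1$, lie in one translate of $V$. From every point there is a unique exact step.

*Proof.* Let $\bar u^{k+1}$ be the projection in (3), and let $\bar u^*=F(u^*)$. Then
$$-\zeta^i\in\mathcal N_{\mathcal U}(\bar u^i),\qquad v^i=\big(F(u^i)-\bar u^i,\ \beta(KF(u^i)-b)\big).$$
The left side of (5) therefore equals
$$\beta\langle F(u^i)-F(u^j),G(u^i)-G(u^j)\rangle-\langle\bar u^i-\bar u^j,\zeta^i-\zeta^j\rangle.$$
Now (5) follows from (S) and the monotonicity of $\mathcal N_{\mathcal U}$. The second claim holds because normal vectors are orthogonal to $\operatorname{lin}\mathcal U$ and $b\in\operatorname{range}K$.

By (A), $G$ is injective and has closed range. By invariance of domain it is a homeomorphism onto $\mathbb R^{n+m}$. So $u=G^{-1}(\zeta/\beta+K^\top\lambda)$ is a continuous function of $z=(\zeta,\lambda)$. The operator $z\mapsto v$ above is the sum of the continuous monotone map $z\mapsto(F(u),\beta(KF(u)-b))$ and the maximal monotone operator $z\mapsto(-\mathcal N_{\mathcal U}^{-1}(-\zeta))\times\{0\}$. An exact step evaluates the resolvent of this sum. ∎

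In the next lemma and in Theorem 3.1 we translate and scale the vectors so that $z^*=0$ and $\|z^0\|=1$. We write $a_k$ for the correspondingly scaled value of $\sqrt{\beta\mu}\|u^k-u^*\|$. The lemma collects the standard estimates (compare [1, 5, 6]).

**Lemma 3.2.** If $\sum\delta_k^2\le1/16$, then for $k\ge1$
$$\|z^k\|^2\le\tfrac32,\qquad\sum_{j\ge1}a_j^2\le1,\qquad\|v^k\|\le\frac2{\sqrt k},\qquad\|\xi^{k-1}\|\le\tfrac13\|v^k\|.\tag{6}$$
Moreover, for $1\le\ell\le\lceil N/2\rceil$,
$$\sum_{k=N-\ell}^{N-1}\|\xi^k\|\le\sqrt{\ell/N}.\tag{7}$$

*Proof.* By (4), $\|\xi^k\|\le\tau_k\|v^{k+1}\|$, where $\tau_k=\delta_k/(1-\delta_k)$ and $\sum\tau_k^2\le1/9$. By (5) with $j=*$,
$$\|z^{k+1}\|^2+\|v^{k+1}\|^2+2a_{k+1}^2\le\|z^k+\xi^k\|^2\le(1+3\tau_k^2)\|z^k\|^2+\tfrac12\|v^{k+1}\|^2.$$
Induction gives
$$\|z^k\|^2+\sum_{j=1}^k\big(\tfrac12\|v^j\|^2+2a_j^2\big)\le e^{1/3}<\tfrac32.$$

For $k\ge1$, (5) also gives $\langle v^{k+1}-v^k,\xi^k-v^{k+1}\rangle\ge0$. Hence $\|v^{k+1}\|^2\le\|v^k\|^2+\|\xi^k\|^2$, and so $(1-\tau_k^2)\|v^{k+1}\|^2\le\|v^k\|^2$. It follows that $\|v^k\|^2\le\frac98\|v^j\|^2$ for $1\le j\le k$. Averaging over $j$ yields $\|v^k\|^2\le4/k$.

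Finally, by Cauchy–Schwarz the sum in (7) is at most $\frac23\sqrt{\ell/(N-\ell+1)}\le\sqrt{\ell/N}$. ∎

**Remark 3.1.** By (6), the mean of $u^1,\dots,u^N$ has normalized error at most $N^{-1/2}$. For the last iterate, (5) and (6) give only $a_N^2\le\|v^N\|\|z^N\|\le3N^{-1/2}$.

**Theorem 3.1.** For $d\ge1$ and $N\ge2$,
$$E(d,N)\le CN^{-\frac14-\frac1{4d+4}}.$$
Furthermore, $E_0(d,N)\le CN^{-\frac14-\frac1{4d-4}}$ for $d\ge3$, and $E_0(2,N)\le CN^{-1/2}\log N$.

*Proof.* Continue the run by exact steps after $u^N$, so that $\xi^k=0$ for $k\ge N$. We apply Lemma 2.1 to $(a_{N+t})_{t\ge0}$.

Put $\hat z^k=z^k+v^k=z^{k-1}+\xi^{k-1}$. For $k\ge1$ and $p\ge0$, (5) gives
$$\|z^{k+p}-z^k\|^2+2(a_{k+p}-a_k)^2\le\|\hat z^{k+p}-\hat z^k\|^2.\tag{8}$$
Since $\hat z^{k+1}=z^k$ for $k\ge N$, summing over $k\ge N$ shows that $\eta(p)\le\|\hat z^{N+p}-\hat z^N\|$. Using (8) and the triangle inequality at the earlier steps, we obtain
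$$\eta(p)\le\|z^{i+p}-z^i\|+2\sum_{k=i}^{N-1}\|\xi^k\|\qquad(1\le i<N).\tag{9}$$
Taking $i=N-1$ and using (6) gives $\eta(1)\le2\|v^N\|\le4N^{-1/2}$.

The points $z^k$, $k\ge1$, lie in a ball of dimension at most $d$ and radius $\sqrt{3/2}$. For $\varepsilon\in(0,1]$, this ball can be covered by at most $\varepsilon^{-d}$ sets of diameter at most $10\varepsilon$. For $\varepsilon\le1/2$ this is the usual volume estimate, and for $\varepsilon>1/2$ one set suffices.

Let $1\le\ell\le\lceil N/2\rceil$. One of the sets contains $z^k$ for at least $\ell\varepsilon^d$ indices $k\in[N-\ell,N-1]$. Let $i$ be the smallest of these indices. Then at least $\ell\varepsilon^d$ shifts $p\ge0$ satisfy $\|z^{i+p}-z^i\|\le10\varepsilon$.

For an exact run take $\ell=\lceil N/2\rceil$. By (9), Lemma 2.1 applies with $D=\max\{d,2\}$.

For a general run with $N\varepsilon^2\ge2$, take $\ell=\lceil N\varepsilon^2/2\rceil\le N\varepsilon^2$. By (7) and (9), at least $N\varepsilon^{d+2}/2$ shifts satisfy $\eta(p)\le12\varepsilon$. If $N\varepsilon^2<2$, the shift $p=0$ suffices. So Lemma 2.1 applies with $D=d+2$. ∎

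**Remark 3.2.** Every square-summable tolerance sequence has a tail with $\sum\delta_k^2\le1/16$. Thus, under (A), (B) and (S), every run of Algorithm 3.1 satisfies $\|u^k-u^*\|=O(k^{-1/4-1/(4d+4)})$.

Affine problems obey a much stronger bound.

**Proposition 3.1.** Suppose also that $F,G$ are affine and $\mathcal U$ is an affine subspace. With $d$ multipliers, every exact run satisfies
$$\sqrt{\beta\mu}\,\|u^N-u^*\|\le\sqrt{d/N}\,\|z^0-z^*\|\qquad(N\ge2).$$

*Proof.* Adding a vector of $\ker K^\top$ to $\lambda^*$, we may assume that $z^1-z^*\in V$ without increasing $\|z^0-z^*\|$. On $z^*+V$ the exact step has the form
$$z^{k+1}-z^*=J(z^k-z^*),\qquad\sqrt{\beta\mu}(u^{k+1}-u^*)=Q(z^k-z^*),$$
with $J,Q$ linear. By (5), $\|J\|\le1$ and $2\sum_{k\ge0}\|QJ^kz\|^2\le\|z\|^2$ for $z\in V$. Summing over an orthonormal basis of $V$ gives $\sum_k\|QJ^k\|^2\le d/2$. These operator norms are nonincreasing, so $\|QJ^{N-2}\|^2\le d/(2N-2)\le d/N$. Since $\|z^1-z^*\|\le\|z^0-z^*\|$, the claim follows. ∎

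## 4 Slow Examples and Lower Bounds

Let $\mathcal H_d$ be the set of firmly nonexpansive maps $H$ on $\mathbb R^d\times\mathbb R$ with $H(0)=0$. Let $Tz\in\mathbb R^d$ be the first component of $H(z,0)$. Then $T$ is continuous and monotone. A *run of $H$* with errors $\xi^k\in\mathbb R^d$ is defined by
$$z^{k+1}+Tz^{k+1}=z^k+\xi^k,\qquad u^k=H(z^k,0).\tag{10}$$

Suppose that $\tilde z^k$ solves (10) for another map $\tilde T$, with the same start and errors. Then $\tilde z^{k+1}=(I+T)^{-1}(\tilde z^k+\xi^k+(T-\tilde T)\tilde z^{k+1})$. Since $(I+T)^{-1}$ is nonexpansive,
$$\|z^k-\tilde z^k\|\le\sum_{j=1}^k\|(T-\tilde T)\tilde z^j\|.\tag{11}$$
In particular, $z^k$ and $u^k$ depend continuously on $H$ under locally uniform convergence.

**Lemma 4.1.** Let $H\in\mathcal H_d$ be bijective. Then $F=I$ and $G=H^{-1}$ satisfy (A) and (S) with $L=\rho=\mu=1$. Every run of $H$ satisfying (4) is a run of Algorithm 3.1 with $\beta=1$, on a problem with $d$ multipliers, $u^*=0$ and $z^*=0$. For exact runs one can take $\mathcal U=\mathbb R^{d+1}$.

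*Proof.* The map $G$ is continuous by invariance of domain. The inequalities in (A) and (S) follow from the firm nonexpansiveness of $H$.

For an exact run take $\mathcal U=\mathbb R^{d+1}$, $K=[I_d\ \ 0]$ and $b=0$. Then (3) holds with $\zeta^k=0$ and with $\lambda^k$ equal to the $z^k$ of (10). This is the classical method of multipliers.

For a general run take $\mathcal U=\{0\}\times\mathbb R$, $K=0$ and $b=0$. Then (3) holds with $\lambda^k=0$, $\zeta^k=(z^k,0)$ and error $(\xi^k,0)$. ∎

These problems use only the block $x$. A second block with $f_2=g_2=I$, $\mathcal Y=\mathbb R$, $B=0$ and $y^0=0$ can be appended without effect.

In our examples the multipliers rotate slowly and rarely enter a certain half-space before step $N$. The last coordinate of $u^k$ measures how far they have entered it. The next lemma quantifies this.

**Lemma 4.2.** Let $\gamma\in(0,1]$, and let $T_0$ be a linear map on $\mathbb R^d$ such that $2T_0/\gamma$ is firmly nonexpansive. Let $(I+T_0)\bar z^{k+1}=\bar z^k+\xi^k$ for $0\le k<N$. Let $\|\nu\|^2\le2$, $h,s>0$ and $0<\kappa\le\gamma/8$. Suppose that

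- $\langle\nu,\bar z^k\rangle\le h+s$ for $k\le N$, with equality for $k=N$;
- $\langle\nu,\bar z^k\rangle>h$ for at most $1/(4\kappa)$ indices $k\le N$.

Put $\hat\nu=(\nu,\sqrt{\gamma/(4\kappa)})$ and
$$H(z,t)=(T_0z,0)+\kappa\big(\langle\hat\nu,(z,t)\rangle-h\big)_+\hat\nu.\tag{12}$$
Then $H/\gamma\in\mathcal H_d$, and hence $H\in\mathcal H_d$. The run of $H$ from $\bar z^0$ with errors $\xi^k$ satisfies $\|z^k-\bar z^k\|\le\|\nu\|s/4$ for $k\le N$. Moreover,
$$\|H(z,0)\|\ge s\sqrt{\gamma\kappa}/8\qquad\text{whenever }\|z-z^N\|\le s/6.\tag{13}$$

*Proof.* The second term of (12) is $\kappa\|\hat\nu\|^2(I-P)$, where $P$ projects onto a half-space containing $0$. Since $\kappa\|\hat\nu\|^2\le\gamma/2$, the map $H/\gamma$ is the mean of two elements of $\mathcal H_d$.

Apply (11) with $\tilde T=T_0$. At most $1/(4\kappa)$ terms are nonzero, and each is at most $\kappa s\|\nu\|$. This gives the distance bound.

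For $z$ as in (13), we get $\langle\nu,z\rangle-h\ge s-s/2-\sqrt2s/6\ge s/4$. The last coordinate of $H(z,0)$ is this quantity multiplied by $\sqrt{\gamma\kappa}/2$. ∎

The two examples share the following data. Let $q\ge1$, $\gamma\in(0,1]$ and $N\ge16/\gamma^2$. Each example specifies $\sigma\in(0,1/N]$, $\varepsilon\in[N^{-1/4},1]$ and $\ell>0$ with $\ell\varepsilon^q\le2\sqrt N\varepsilon$. Put
$$\omega=\frac{\sqrt{\gamma\sigma}}8,\qquad s=10^{-6}\varepsilon^2,\qquad\kappa=\frac{\omega}{12\varepsilon}.$$
Then $\kappa\le\gamma/8$, and the bound in (13) is
$$s\sqrt{\gamma\kappa}/8=c\,\gamma^{3/4}\sigma^{1/4}\varepsilon^{3/2}.\tag{14}$$
Both $1$ and $\ell\varepsilon^q$ are at most $\varepsilon/\omega$. So Lemma 2.2 provides $\theta_j\in[\omega,2\omega]$ such that
$$\#\{t\in\mathbb Z\cap[0,\ell]:\psi(t)<s\}\le3\varepsilon/\omega=1/(4\kappa).\tag{15}$$

Identify $\mathbb R^{2q}$ with $\mathbb C^q$, and let $S$ multiply the $j$th coordinate by $s_j=e^{\sigma+i\theta_j}-1$. Both $\sigma^2$ and $\theta_j^2$ are at most $\gamma\sigma/16$, so
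$$|s_j|^2\le2(\sigma^2+\theta_j^2)\le\gamma\sigma/4,\qquad\operatorname{Re}s_j\ge\sigma-\theta_j^2\ge\sigma/2.$$
Thus $2S/\gamma$ is firmly nonexpansive. Also $|s_j|\ge\sin\theta_j\ge\omega/2$. The unit vectors $\phi(t)=q^{-1/2}(e^{it\theta_j})_{j=1}^q$ satisfy
$$(I+S)\phi(t)=e^\sigma\phi(t+1),\qquad\langle\phi(0),\phi(t)\rangle=1-\psi(t).$$

**Example 4.1 (exact steps, $d=2q+1$).** Take $\sigma=1/N$, $\varepsilon=N^{-1/(2q+2)}$ and $\ell=N\varepsilon^2$. On $\mathbb C^q\times\mathbb R$ let $T_0=\operatorname{diag}(S,e^{4\sigma}-1)$. Since $0<e^{4\sigma}-1\le\gamma/2$, the map $2T_0/\gamma$ is firmly nonexpansive. The sequence
$$\bar z^{N-t}=\big(e^{\sigma t}\phi(t),\,-\tfrac12e^{4\sigma t}\big),\qquad0\le t\le N,$$
satisfies $(I+T_0)\bar z^{k+1}=\bar z^k$.

Let $\nu=(\phi(0),1)$ and $h=\frac12-s$. The tangent inequality $x-x^4/2\le\frac12-(x-1)$, applied at $x=e^{\sigma t}$, gives
$$\langle\nu,\bar z^{N-t}\rangle=e^{\sigma t}(1-\psi(t))-\tfrac12e^{4\sigma t}\le\tfrac12-\sigma t-\psi(t),$$
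with equality at $t=0$. The left side exceeds $h$ only if $t<sN\le\ell$ and $\psi(t)<s$. By (15), Lemma 4.2 applies.

The norm $\|z^0\|=(e^2+e^8/4)^{1/2}$ is an absolute constant, so (13) and (14) give
$$\|u^N\|\ge c\,\gamma^{3/4}N^{-\frac14-\frac3{4q+4}}\|z^0\|.\tag{16}$$
For later use, note that $\|z^N\|<2$ and $\|Tz\|\le(\|T_0\|+2\kappa)\|z\|$. Hence
$$\|z^N\|\le\tfrac12\|z^0\|,\qquad\|Tz\|\le CN^{-1/2}\varepsilon^{-1}\|z\|\quad\forall z.\tag{17}$$

**Example 4.2 (inexact steps, $d=2q$).** Take $\gamma=1$, $\sigma=10^{-6}/N$, $\varepsilon=N^{-1/(2q+6)}$, $\ell=\lceil N\varepsilon^4\rceil$ and $T_0=S$. Define
$$\varrho_k=1-s\min\{1,(N-k)/\ell\},\qquad\bar z^k=\varrho_k\phi(N-k),\qquad\xi^k=(I+S)\bar z^{k+1}-\bar z^k.$$
The errors keep the radius constant at first, and raise it by $s$ during the last $\ell$ steps.

Let $\nu=\phi(0)$ and $h=1-s$. Then $\langle\nu,\bar z^{N-t}\rangle=\varrho_{N-t}(1-\psi(t))\le1$, with equality at $t=0$. This quantity exceeds $h$ only if $t<\ell$ and $\psi(t)<s$. So Lemma 4.2 applies, and since $\|z^0\|\le1$,
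$$\|u^N\|\ge cN^{-\frac14-\frac3{4q+12}}\|z^0\|.\tag{18}$$

It remains to check (4). We have $\|\xi^k\|=e^\sigma\varrho_{k+1}-\varrho_k\le2\sigma+\varrho_{k+1}-\varrho_k$. Therefore
$$\Big(\sum_{k<N}\|\xi^k\|^2\Big)^{1/2}\le2\sigma\sqrt N+\frac s{\sqrt\ell}\le\frac{3\cdot10^{-6}}{\sqrt N}=0.024\,\omega.$$
Lemma 4.2 gives $\|z^k\|\ge1/2$ and $\langle\nu,z^k\rangle-h\le2s$. Hence, for $k<N$,
$$\|z^{k+1}-z^k\|\ge\|Sz^{k+1}\|-2\kappa s-\|\xi^k\|\ge\omega/5.$$
Thus (4) holds for $k<N$ with $\delta_k=10\|\xi^k\|/\omega$, with a factor of two to spare, and $\sum_{k<N}\delta_k^2\le0.24^2<1/16$. The later steps are taken exactly.

**Theorem 4.1.** For $d\ge1$ and $N\ge2$, we have $E_0(d,N)\ge e^{-1}N^{-1/2}$ and
$$E_0(d,N)\ge cN^{-\frac14-\frac3{4\lceil d/2\rceil}},\qquad E(d,N)\ge cN^{-\frac14-\frac3{4\lfloor d/2\rfloor+12}}.$$
These bounds hold already for problems with $F=I$ and $\beta=L=\rho=\mu=1$.

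*Proof.* For $H\in\mathcal H_d$ and $t\in(0,1)$, the map $(1-t)H+tI$ belongs to $\mathcal H_d$. It is continuous and strongly monotone, hence bijective. As $t\to0$, its first $N$ iterates with the same start and errors converge to those of $H$. In Example 4.2, condition (4) persists for small $t$ because of the spare factor. By Lemma 4.1, we may therefore use maps $H$ that are not bijective.

Let $H\in\mathcal H_1$ be the orthogonal projection onto the line spanned by $(N^{-1/2},\sqrt{1-1/N})$. Then $Tz=z/N$, and the exact run has $\|u^N\|=N^{-1/2}(1+1/N)^{-N}|z^0|$. This proves the first bound. It also covers $N<16$, the second bound for $d\le2$, and the third for $d=1$.

In the remaining cases use (16) with $\gamma=1$ and $q=\lceil d/2\rceil-1$, and (18) with $q=\lfloor d/2\rfloor$. ∎

**Remark 4.1.** Theorems 3.1 and 4.1 give (2). In particular, $\sup_dE_0(d,N)$ and $\sup_dE(d,N)$ both have order $N^{-1/4}$. Along a sequence $d=d_N$, this order is attained if and only if $\liminf d_N/\log N>0$. By Proposition 3.1, exact runs on affine problems need at least order $\sqrt N$ multipliers to attain it.

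**Remark 4.2.** For $d=2$ we obtain
$$E_0(2,N)\le CN^{-1/2}\log N,\qquad E(2,N)\ge cN^{-7/16}.$$
So the errors allowed by (4) change the worst-case exponent.

The examples so far depend on $N$. To obtain one fixed problem we use Baire's theorem, a common tool for nonexpansive maps [13]. With the topology of locally uniform convergence, $\mathcal H_d$ is compact and metrizable by the Arzelà–Ascoli theorem.

**Theorem 4.2.** Let $d\ge7$, let $z^0\in\mathbb R^d\setminus\{0\}$, and put $\alpha_d=\frac14+\frac3{4\lceil d/2\rceil}$. There is a dense $G_\delta$ set of maps $H\in\mathcal H_d$ that are bijective and whose exact run from $z^0$ satisfies
$$\limsup_{k\to\infty}k^\alpha\|u^k-u^*\|=\infty\qquad\text{for every }\alpha>\alpha_d.$$
Each such $H$ gives a fixed problem satisfying (A), (B) and (S), with $d+1$ variables and $d$ linear equations.

*Proof.* For $j\ge1$, let $\mathcal A_j$ be the set of $H\in\mathcal H_d$ with the following two properties:

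- $H(p)\ne H(p')$ whenever $\|p\|,\|p'\|\le j$ and $\|p-p'\|\ge1/j$;
- $\langle H(p),p\rangle>j\|p\|$ on some sphere centered at $0$.

The set $\mathcal A_j$ is open by compactness. It is dense because it contains every $(1-t)H+tI$ with $0<t<1$. A map that lies in every $\mathcal A_j$ is injective, and it is surjective by Brouwer's theorem.

Let $\mathcal O_j$ be the set of $H$ whose exact run has $k^{\alpha_d+1/j}\|u^k\|>j$ for some $k\ge j$. It is open by (11). By Baire's theorem and Lemma 4.1, it suffices to show that $\mathcal O_j$ is dense.

Fix $H\in\mathcal H_d$, $\gamma\in(0,1/2)$ and $0<\varrho<\|z^0\|$. Let $\mathbb B$ denote the closed ball of radius $\varrho$ about $0$, in $\mathbb R^{d+1}$ or $\mathbb R^d$. Write $H=(I+M)^{-1}$ with $M$ maximal monotone, and put
$$H_\varrho=(I+M+\varrho\,\partial\|\cdot\|)^{-1},\qquad H_1=(1-2\gamma)H_\varrho+\gamma(I-P_{\mathbb B}).$$
Since $0\in M(0)$, both maps vanish on $\mathbb B$. Also $\|H_\varrho(p)-H(p)\|\le\varrho$, because $H_\varrho(p)=H(p-\varrho g)$ for some $\|g\|\le1$.

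Let $z_1^k$ be the exact run of $H_1$ from $z^0$, and let $\Delta_k=\operatorname{dist}(z_1^k,\mathbb B)$. The associated map $T_1$ satisfies $\langle T_1z,z-P_{\mathbb B}z\rangle\ge\gamma\operatorname{dist}(z,\mathbb B)^2$. Together with the firm nonexpansiveness of its resolvent, this gives
$$\gamma^2\Delta_{k+1}^2\le\|z_1^{k+1}-z_1^k\|^2\le\Delta_k^2-\Delta_{k+1}^2.$$
So $z_1^k$ converges geometrically to a point $z^\infty\in\mathbb B$. No iterate lies in $\mathbb B$, since $z_1^{k+1}\in\mathbb B$ would imply $z_1^k=z_1^{k+1}$. Therefore $\|z^\infty\|=\varrho$.

For large $N$, take the map of Example 4.1 with this $\gamma$ and $q=\lceil d/2\rceil-1\ge3$, adding an unused coordinate if $d$ is even. Conjugate it by a dilation and an orthogonal map of $\mathbb R^d$, so that its run $\tilde z^k$ starts at $z^\infty$. Call the resulting map $\tilde H$, and set $H_2=H_1+\tilde H$. This is a convex combination of $H_\varrho$, $I-P_{\mathbb B}$ and $\tilde H/\gamma$. Hence $H_2\in\mathcal H_d$, and for every $N$
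$$\|H_2(p)-H(p)\|\le\varrho+4\gamma\|p\|.\tag{19}$$

Let $z^k$ be the exact run of $H_2$ from $z^0$, and let $k_0=\lceil\log^2N\rceil$. In the following estimates $N\to\infty$, with $H,\gamma,\varrho,d$ fixed. By (11), (17) and the geometric convergence of $z_1^k$,
$$\|z^{k_0}-z^\infty\|=O(N^{-1/2}\varepsilon^{-1}\log^2N)=o(\varepsilon^2).$$
The last equality holds because $\varepsilon^3\ge N^{-3/8}$.

The norms $\|\tilde z^k\|$ are nonincreasing, so this run stays in $\mathbb B$, where $H_1$ vanishes. It is therefore also a run of $H_2$. Nonexpansiveness now gives $\|z^{k_0+N}-\tilde z^N\|=o(\varepsilon^2)$.

By (17), $\|\tilde z^N\|\le\varrho/2$. Thus for large $N$ the point $z^{k_0+N}$ lies in $\mathbb B$, and $u^{k_0+N}=\tilde H(z^{k_0+N},0)$. The dilated form of (13), together with (14), yields
$$\|u^{k_0+N}\|\ge c\,\gamma^{3/4}\varrho\,N^{-\alpha_d}.$$
So $H_2\in\mathcal O_j$ for large $N$. Since $\gamma$ and $\varrho$ can be arbitrarily small, (19) proves density. ∎

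## 5 Conclusions

No rate $O(k^{-\alpha})$ with $\alpha>1/4$ can be added to the convergence theorem of Sun and Tian in all dimensions. This remains true under uniform strong monotonicity, with exact subproblems, and with constants that depend on the problem. Seven linear equations already rule out every exponent above $7/16$. Under the same monotonicity assumption the rate $O(k^{-1/4})$ always holds, and averaging the iterates gives $O(k^{-1/2})$.

With $d$ multipliers, the best worst-case exponent for the last iterate exceeds $1/4$ by an amount of order $1/d$. Its exact value remains open. Our examples rely on rotation, so they do not decide the question of Davis and Yin for convex minimization.
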